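# Universally Adaptive Confidence Ellipsoids for Treatment Effects: Sharp Thresholds on the Number of Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A joint confidence region for conditional treatment effects should cover under weak assumptions and shrink when the data have further structure. This paper determines when one region can be optimal for all structures at once, where a structure is any class of regression functions closed under linear contractions of the outcome vector. There are $N$ observations, $p$ covariates and $d$ outcomes, and coverage at a fixed covariate value is required over a known Hölder class of order $\beta$. Under overlap, a regular covariate density and Gaussian errors with known covariance, we find the price of such universal adaptation, up to constants, for every $d$. When $d\to\infty$, the price in volume radius is bounded if and only if $d\gtrsim N^{\min(1,\,p/(2\beta))}$. An explicit ellipsoid attains this threshold. Its coverage and size bound persist under symmetric sub-Gaussian errors with unknown, covariate-dependent covariance. Unless $\beta=p/2$, regions with the Wald shape need polynomially more outcomes, even when their covariance matrix is correct.

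**Keywords:** adaptive inference, confidence ellipsoid, heterogeneous treatment effects, multiple outcomes

## 1 Introduction

Researchers use random forests because they do not know how treatment effects vary. The effects may be very smooth, may depend on few covariates, or may move together across outcomes. Ideally, one confidence region would remain valid when none of this holds and be as small as a specialized region when any of it does. This paper asks whether such a region exists.

Nareklishvili (2025) studies Wald ellipsoids for multi-outcome forests and compares regions by their volume. In that analysis, additional outcomes make inference more fragile, and the remedy is to use the right covariance matrix. The limit theory there is centered at the expectation of the forest. It leaves open how small a region for the true effect can be, and which shape achieves that size.

We require coverage over a Hölder class of order $\beta$. We compare a single region with competitors that must cover on the same class but are told a subclass containing the truth. The subclass may be any set closed under linear contractions of the outcomes. Smoothness, sparsity, additivity, index structure, tree structure and low rank all qualify. The *price of universal adaptation* is the smallest worst-case ratio of sizes that a single region can achieve.

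Under overlap, a covariate density bounded above and below, and Gaussian errors with known covariance, the results are as follows.

1. The price is determined up to constants for every $d$, both for volume and for radius (Theorem 2). It is bounded for fixed $d$, because no competitor gains from knowing the subclass. It then grows with $d$, and eventually returns to a constant.
2. For volume, the return occurs at $d\asymp N^{\min(1,p/(2\beta))}$. From there on, one explicit ellipsoid is optimal up to a constant over every subclass (Theorem 1). Well above the threshold, the constant can be made arbitrarily close to one on subclasses where estimation error dominates the cost of guaranteeing coverage (Theorem 3).
3. For regions with the Wald shape, the threshold is polynomially larger unless $\beta=p/2$ (Corollary 1). Between the two thresholds, no choice of center or data-dependent radius makes the correctly specified Wald ellipsoid universally optimal.

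Our ellipsoid takes its shape from the way conditional means vary together across the covariate space. Its coverage holds in finite samples for any symmetric errors. Above the threshold, its size bound also holds for sub-Gaussian errors with unknown, individual-specific covariance.

## 2 Related Literature

Inference for forests rests on Gaussian approximation, with the bias made negligible or left in the target (Wager and Athey, 2018; Athey et al., 2019; Näf et al., 2023; Ritzwoller and Syrgkanis, 2024; Nareklishvili, 2025). For one outcome, an interval that covers over a symmetric convex class cannot be much shorter at smoother functions (Low, 1997; Cai and Low, 2004; Armstrong and Kolesár, 2018). Cai et al. (2013) obtain optimality at each function under shape restrictions.

Confidence balls for an entire function or a long mean vector can adapt over a limited range, because testing is easier than estimation in high dimension (Li, 1989; Baraud, 2004; Cai and Low, 2006; Robins and van der Vaart, 2006; Aronow and Lopatto, 2026). The quantity $r$ below is a local form of that testing rate, and we do not claim the mechanism as new. Our calibration step combines risk estimation on a held-out sample, products of independent estimates as in Carpentier et al. (2018), and a maximum over batches as in Kuchibhotla et al. (2024).

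The closest work on estimation is Blanchard et al. (2024). They combine the sample means of many high-dimensional tasks and approach an oracle that knows which tasks are close to the target. They remark that estimating the full Gram matrix accurately enough to match the unrestricted oracle appears unattainable with many tasks. In our regression setting, Theorem 2 gives the exact order of the loss against an unrestricted oracle.

The proofs also use hardest one-dimensional subproblems (Donoho, 1994), the Gaussian prior argument of Pinsker (1980), principal component regression (Agarwal et al., 2021), and the signal strength needed to recover singular vectors (Cai and Zhang, 2018). We know of no earlier result that determines the price of adapting a confidence region to all the classes considered here.

## 3 The Size of Honest Confidence Regions

### 3.1 Setup and Identification Assumptions

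We observe $N$ independent copies of $(X_i,W_i,Y_i)$, with covariates $X_i\in[0,1]^p$, treatment $W_i\in\{0,1\}$ and outcomes $Y_i=Y_i(W_i)\in\mathbb R^d$. Write $Z_i=(X_i,W_i)$ and

$$Y_i=\mu(Z_i)+\varepsilon_i,\qquad \mathbb E[\varepsilon_i\mid Z_i]=0 .$$

The target is $\theta=\theta(\mu)=\mu(x,1)-\mu(x,0)$ at a fixed interior point $x$.

The Euclidean norm is $\|\cdot\|$. To measure errors per outcome, put

$$\langle y,y'\rangle=y^\top y'/d,\qquad |y|^2=\langle y,y\rangle,\qquad \langle y,y'\rangle_S=\langle y,S^{-1}y'\rangle,\qquad |y|_S^2=\langle y,y\rangle_S .$$

**Assumption 1 (Unconfoundedness and Overlap).** *$(Y_i(1),Y_i(0))\perp W_i\mid X_i$, and the density $f_Z$ of $Z_i$ on $[0,1]^p\times\{0,1\}$ is bounded away from zero and infinity.*

Assumption 1 makes $\theta$ the conditional average treatment effect. Neither the propensity score nor the covariate density needs to be smooth.

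**Assumption 2 (Smoothness).** *Let $\beta,L>0$ be known and $\ell=\lceil\beta\rceil-1$. In each arm, the partial derivatives of $\mu$ of orders $0,\dots,\ell$ are bounded by $L$ in the norm $|\cdot|$. Those of order $\ell$ change by at most $L\|z-z'\|_\infty^{\beta-\ell}$ between $z$ and $z'$. The set of such $\mu$ is denoted by $\mathcal H$.*

The usual Lipschitz condition for forests is $\beta=1$.

**Assumption 3 (Gaussian Errors).** *$\varepsilon_i\sim\mathcal N(0,I_d)$, independently of $Z_i$.*

A known covariance $\Sigma$ reduces to this case on replacing $Y_i$ by $\Sigma^{-1/2}Y_i$, with smoothness measured after the transformation. A sphere in the new coordinates is a correctly specified Wald ellipsoid in the old ones. Several results need only a weaker condition.

**Assumption 4 (Unknown Personalized Covariance).** *Given $Z_i$, the error is symmetric about zero, and $\mathbb E[\exp(u^\top\varepsilon_i)\mid Z_i]\le\exp(\sigma^2\|u\|^2/2)$ for all $u$.*

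Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $\beta,L,p,x,\sigma$, the density bounds and the level $\alpha$. They never depend on $N$, $d$ or $\mu$. Statements about size hold for $N$ above such a constant.

### 3.2 Invariant Classes and the Benchmark

Fix $\alpha\in(0,1/4]$. A region $\mathcal C$ is *honest* if $P_\mu(\theta\in\mathcal C)\ge1-\alpha$ for all $\mu\in\mathcal H$. The word refers here to uniform coverage, as in Li (1989).

We use two measures of size. The *volume radius* $\mathrm{vol}(\mathcal C)$ is the radius of the $|\cdot|$-ball with the same volume as $\mathcal C$. The *radius* $\mathrm{rad}(\mathcal C)$ is that of the smallest $|\cdot|$-ball containing $\mathcal C$. Thus $\mathrm{vol}\le\mathrm{rad}$, with equality for spheres. For $s\in\{\mathrm{vol},\mathrm{rad}\}$, let $s_\mu(\mathcal C)$ be the smallest median of $s(\mathcal C)$ under $P_\mu$.

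A nonempty class $\mathcal G\subset\mathcal H$ is *invariant* if $A\mu\in\mathcal G$ whenever $\mu\in\mathcal G$ and $A$ is a $d\times d$ matrix with $\|A\|_{\rm op}\le1$. The smallest invariant class containing $\mu$ is $\mathcal O(\mu)=\{A\mu:\|A\|_{\rm op}\le1\}$. Define

$$\rho_s(\mathcal G)=\inf_{\mathcal C\text{ honest}}\ \sup_{\mu\in\mathcal G}s_\mu(\mathcal C),\qquad
\Phi_s=\inf_{\mathcal C\text{ honest}}\ \sup_{\mathcal G\text{ invariant}}\frac{\sup_{\mu\in\mathcal G}s_\mu(\mathcal C)}{\rho_s(\mathcal G)} .$$

The first quantity is the best size attainable with knowledge of $\mathcal G$ and $f_Z$. The second, which is at least one, is the price of universal adaptation.

Two scales describe the benchmark. The first is the bias and noise of the best kernel-weighted average, with the kernel $g$ chosen by an oracle:

$$R(\mu)^2=\inf_{g}\Big\{\big|\mathbb E[g(Z)\mu(Z)]-\theta\big|^2+\frac{\mathbb E g(Z)^2}{N}\Big\}. \tag{1}$$

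For the second, put

$$t=\frac{2\beta}{p},\qquad J=\big\lceil\max(\sqrt d,\ dN^{-t})\big\rceil,\qquad r_j=\Big(\frac{j}{dN}\Big)^{\frac{\beta}{2\beta+p}}\quad(J\le j\le d),\qquad r=r_J .$$

Then $r_d=N^{-\beta/(2\beta+p)}$ is the usual minimax rate, $(r_j/r)^2=(j/J)^{t/(1+t)}$, and

$$r\asymp(N\sqrt d)^{-\beta/(2\beta+p)}+N^{-\beta/p}.$$

**Proposition 1 (Benchmark).** *Under Assumptions 1–3, $\rho_s(\mathcal O(\mu))\asymp R(\mu)+r$ for every $\mu\in\mathcal H$ and both measures of size. Consequently,*

$$\Phi_s\asymp\inf_{\mathcal C\text{ honest}}\ \sup_{\mu\in\mathcal H}\frac{s_\mu(\mathcal C)}{R(\mu)+r}. \tag{2}$$

Proof in Appendix C.

Intuitively, $R(\mu)$ is the cost of estimating the effect, and $r$ is the cost of checking the estimate against all of $\mathcal H$.

## 4 A Confidence Ellipsoid for Many Outcomes

Let $m$ be the smallest integer with $(3/4)^m\le\alpha$. Use $n=\lfloor N/2\rfloor$ observations for training. Divide the rest into equal blocks numbered $0,1,\dots,2m$, discarding any remainder.

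### 4.1 The Radius

A *local estimate* from a block is $V=\sum_i v_iY_i$, where the sum runs over observations in that block with $\|X_i-x\|_\infty\le h$. The weights minimize $\|v\|$ subject to

$$\sum_iv_i\pi(Z_i)=\pi(x,1)-\pi(x,0)$$

for every $\pi$ that is a polynomial of degree at most $\ell$ in each arm. For $\beta\le1$, this is the difference in means within one leaf. By Taylor's theorem, its bias given the design is at most $b(V)=Lp^\ell h^\beta\sum_i|v_i|$ in the norm $|\cdot|$.

Let $h_j=C_1r_j^{1/\beta}$, where $C_1$ is a large constant. Compute $V_1,\dots,V_{2m}$ from blocks $1,\dots,2m$ at bandwidth $h_J$, and let $b=\max_l b(V_l)$. Given a center $\hat\theta$ and a shape $S\succeq I$, set

$$T=\max_{l\le m}\langle V_{2l-1}-\hat\theta,\ V_{2l}-\hat\theta\rangle_S,\qquad \hat\rho=\sqrt{T_+}+2b,\qquad \mathcal C=\{y:|y-\hat\theta|_S\le\hat\rho\}. \tag{3}$$

If some block admits no weights, set $\hat\rho=\infty$.

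**Proposition 2 (Calibration).** *Let Assumptions 1, 2 and 4 hold, and let $\hat\theta$ and $S\succeq I$ be any functions of the training sample and block $0$. Then (3) is honest, a conclusion that uses only the symmetry in Assumption 4. With probability at least $0.9$,*

$$\hat\rho\le|\hat\theta-\theta|_S+Cr .$$

Proof in Appendix B.

The center and shape may come from any forest. Bias or a misspecified covariance then affects the size of the region but not its coverage.

### 4.2 The Center and the Shape

Let $\mathbf Y=\mathbf M+\mathbf E$ be the $n\times d$ matrices of training outcomes, conditional means and errors. For $k<n$, take the finest regular grid on which a polynomial regression of degree $\ell$, run separately in each cell and arm, has at most $k$ coefficients. Let $P_k$ be the projection of $\mathbb R^n$ onto its fitted values, with $P_k=0$ if there is no such grid. For $k\ge n$, let $P_k=I$. Taylor's theorem gives

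$$\operatorname{rank}P_k\le k,\qquad \|(I-P_k)\mathbf M\|_F^2\le CdNk^{-t}. \tag{4}$$

Take $P=P_k$ with $k=\lceil(N^2d)^{1/(1+2t)}\rceil$, and define

$$q=\operatorname{rank}P,\qquad \hat G=\frac{\mathbf Y^\top P\mathbf Y-qI}{d},\qquad \Lambda=\min\Big\{\Big(\frac Nd\Big)^{1/2},\ \Big(\frac N{d^{t}}\Big)^{1/(1+2t)}\Big\}.$$

For $\beta\le1$ and $k<n$, the matrix $\mathbf Y^\top P\mathbf Y$ is the sum of the outer products of leaf means, weighted by leaf size.

Let $\Pi_j$ project onto the $j$ leading eigenvectors of $\hat G$, and let $\hat G_+$ be the positive part of $\hat G$. Compute $V_0$ from block $0$ at bandwidth $h_j$, with $V_0=0$ if no weights exist. For an integer $j\in[J,d]$ and $\lambda\ge1+\Lambda$, let $\mathcal C(j,\lambda)$ be the region (3) with

$$\hat\theta=\Pi_jV_0,\qquad S=I+(I-\Pi_j)\hat G_+/\lambda. \tag{5}$$

The leading directions of the effect are thus estimated locally. In the other directions, the ellipsoid is long where the conditional means are large. Our main region is

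$$\hat{\mathcal C}=\mathcal C\big(J,\ 1+\Lambda+Nd^{-1-t}\big).$$

## 5 Large Sample Properties

The two thresholds are

$$d_1=N^{\min(1,\,1/t)},\qquad d_2=N^{\min\left(\frac2{1+t},\ t+\frac1{1+t}\right)} .$$

They coincide when $t=1$. Otherwise $d_2$ has the larger exponent. For Lipschitz functions, $(d_1,d_2)$ equals $(N^{1/2},N^{2/3})$ with one covariate, $(N,N)$ with two, and $(N,N^{7/6})$ with four.

**Theorem 1 (One Ellipsoid for All Invariant Classes).** *Let Assumptions 1, 2 and 4 hold, and fix $c_*>0$, on which constants may depend. The ellipsoid $\hat{\mathcal C}$ is honest. If $s=\mathrm{vol}$ and $d\ge c_*d_1$, or if $s=\mathrm{rad}$ and $d\ge c_*d_2$, then*

$$s_\mu(\hat{\mathcal C})\le C\,(R(\mu)+r)\qquad\text{for every }\mu\in\mathcal H .$$

*If Assumption 3 also holds, then in the same ranges, for every invariant class $\mathcal G$ and with constants independent of $\mathcal G$,*

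$$\sup_{\mu\in\mathcal G}s_\mu(\hat{\mathcal C})\ \asymp\ \rho_s(\mathcal G)\ \asymp\ \sup_{\mu\in\mathcal G}R(\mu)+r .$$

Proof in Appendix D.

For example, suppose the effect $\mu(\cdot,1)-\mu(\cdot,0)$ lies in a Hölder ball of order $\gamma$ and depends on a set $\mathcal I$ of $p_0$ covariates. Let $\kappa$ be a bounded, compactly supported kernel of sufficiently high order, and take

$$g(z,w)=\frac{(2w-1)\,h^{-p_0}\kappa\big((z_{\mathcal I}-x_{\mathcal I})/h\big)}{f_Z(z,w)}$$

in (1). The bias is $O(h^\gamma)$ and $\mathbb Eg^2=O(h^{-p_0})$. In the ranges of Theorem 1, the ellipsoid therefore has size $O(N^{-\gamma/(2\gamma+p_0)}+r)$. It achieves this without knowing $\gamma$, $\mathcal I$ or the propensity score, and with no logarithmic loss.

The next theorem covers every number of outcomes.

**Theorem 2 (The Price of Universal Adaptation).** *Under Assumptions 1–3, for all $d\ge1$,*

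$$\Phi_{\rm vol}^2\asymp\min\Big\{\Big(\frac dJ\Big)^{\frac t{1+t}},\ 1+\Lambda+\frac N{d^{1+t}}\Big\},$$

$$\Phi_{\rm rad}^2\asymp\min\Big\{\Big(\frac dJ\Big)^{\frac t{1+t}},\ 1+\Lambda+\Big(\frac N{J^{1+t}}\Big)^{\frac{t}{t^2+3t+1}}\Big\}.$$

Proof in Appendix E.

Intuitively, the first entry in each minimum is the loss from not adapting at all. The term $\Lambda$ arises when the effect lies along a direction that an oracle can use but the data cannot locate. The last term arises when the data reveal many directions but not which combination of them is the effect.

**Corollary 1 (Sharp Thresholds).** *Let Assumptions 1–3 hold and $N\to\infty$.*

1. *If $d$ is bounded, both prices are bounded, and $\rho_s(\mathcal G)\asymp N^{-\beta/(2\beta+p)}$ for every invariant class.*
2. *If $d\to\infty$, then $\Phi_{\rm vol}$ is bounded if and only if $d\gtrsim d_1$, and $\Phi_{\rm rad}$ is bounded if and only if $d\gtrsim d_2$.*
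3. *If $d\to\infty$ and $d=o(d_2)$, every sequence of honest spheres $\mathcal C$ satisfies $\sup_{\mathcal G}\sup_{\mu\in\mathcal G}\mathrm{vol}_\mu(\mathcal C)/\rho_{\rm vol}(\mathcal G)\to\infty$.*

*Proof.* We have $d/J\asymp\min(\sqrt d,N^t)$. For bounded $d$ this is bounded and $r\asymp r_d$, so part 1 follows from Theorem 2, Proposition 1 and the case $j=d$ of (11) below.

For part 2, $\Lambda$ is bounded exactly when $d\gtrsim d_1$, and then so is $N/d^{1+t}$. Likewise, $N/J^{1+t}$ is bounded exactly when $d\gtrsim d_2$, and $d_2\ge d_1$.

For part 3, a sphere has $\mathrm{vol}=\mathrm{rad}$. By Proposition 1, its worst ratio over the classes $\mathcal O(\mu)$ is at least $c\,\Phi_{\rm rad}$, which diverges by Theorem 2. □

Well above the first threshold, the leading constant can be identified.

**Theorem 3 (Exact Constant).** *Let Assumptions 1–3 hold, with $N\to\infty$ and $d/d_1\to\infty$. For every $\eta>0$ there are an honest ellipsoid $\hat{\mathcal C}_\eta$ and a constant $C_\eta$ such that, for large $N$,*

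$$\mathrm{vol}_\mu(\hat{\mathcal C}_\eta)\le(1+\eta)R(\mu)+C_\eta r\qquad\text{for every }\mu\in\mathcal H .$$

*Conversely, any region $\mathcal C$ with coverage $1-\alpha$ on an invariant class $\mathcal G$, even if it fails outside $\mathcal G$, satisfies*

$$\sup_{\mu\in\mathcal G}\mathrm{vol}_\mu(\mathcal C)\ge(1-o(1))\sup_{\mu\in\mathcal G}R(\mu),$$

*uniformly in $\mathcal G$ and $\mathcal C$.*

Proof in Appendix F.

On classes where $\sup R/r\to\infty$, a researcher who assumes the class outright therefore improves the volume radius by a factor of at most $1+\eta+o(1)$.

## 6 Conclusion

This paper determines, in the Gaussian model, how many outcomes are needed for one honest region to match every region specialized to an invariant class. The thresholds depend on how size is measured. Between them, a suitable ellipsoid succeeds where the correctly specified Wald ellipsoid cannot.

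The thresholds are powers of $N$, so the positive results concern data with very many outcomes, such as gene expression or imaging. For fewer outcomes, Theorem 2 quantifies the unavoidable loss. The class $\mathcal H$ must be specified, and we have not studied finite-sample efficiency. The exact price below $d_1$ with unknown covariance remains open.

## A Auxiliary Results

**Lemma 1 (Local Estimates).** *Fix $\delta>0$. If $C_1$ is large enough, then for each $j\in[J,d]$, with probability at least $1-\delta$, a block admits weights at bandwidth $h_j$ and*

$$b(V)\le Cr_j,\qquad \|v\|^2\le Cr_j^2\,d/j .$$

*Proof.* Put $\nu=Nh_j^p$. Since $r_j^{2+p/\beta}=j/(dN)$, we have $\nu=C_1^pj/(dr_j^2)$. Since $j/d\ge N^{-t}$, we also have $\nu\ge C_1^p$. For large $N$ the window lies inside the unit cube.

Fix an arm. Let $\Gamma$ be the Gram matrix of the monomials of degree at most $\ell$ in $(X_i-x)/h_j$, summed over the observations in the window. Then $\mathbb E\Gamma\succeq c\nu I$, and each entry has variance at most $C\nu$, with constants independent of $C_1$. By Chebyshev's inequality, with probability at least $1-C/\nu$ we have $\Gamma\succeq c\nu I/2$ and at most $C\nu$ observations in the window.

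The minimal weights in this arm have squared norm $(\Gamma^{-1})_{11}\le C/\nu$, where the first monomial is the constant. By Cauchy–Schwarz, $\sum|v_i|\le C$. □

**Lemma 2 (Ridge Identities).** *Let $K=\mathbb E[\mu(Z)\mu(Z)^\top]/d$, $y\in\mathbb R^d$ and $n'\ge1$.*

*(a) With the infimum attained at $g=n'\langle\mu,(I+n'K)^{-1}y\rangle$,*

$$\inf_g\Big\{|\mathbb E[g\mu]-y|^2+\frac{\mathbb Eg^2}{n'}\Big\}=|y|^2_{I+n'K}=\max_{|u|=1}\frac{\langle y,u\rangle^2}{1+n'\,\mathbb E\langle\mu,u\rangle^2}.$$

*(b) For $S\succ0$ and any matrix $B$ with $d$ columns,*

$$|y|^2_{S+B^\top B/d}=\min_w\big\{|y-B^\top w|_S^2+\|w\|^2\big\}.$$

*(c) If $B$ has rows $\mu(Z_1),\dots,\mu(Z_{n'})$, then $\mathbb E|y|^2_{I+B^\top B/d}\le(1+L^2)\,|y|^2_{I+n'K}$.*

*Proof.* The first equality in (a), and part (b), follow from the normal equations of ridge regression. The second equality in (a) is Cauchy–Schwarz.

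For (c), take $g$ from (a) and put $w_i=g(Z_i)/n'$ in (b). Then $\mathbb E\|w\|^2=\mathbb Eg^2/n'$ and $\mathbb E|y-B^\top w|^2\le|y-\mathbb E[g\mu]|^2+L^2\mathbb Eg^2/n'$. □

For $j\le d$, let $U$ be uniform on $[-\frac12,\frac12]^j$, and put $\xi_j=\sqrt{d/j}\,(U,0)\in\mathbb R^d$. Then $|\xi_j|\le1$.

**Lemma 3 (Fano's Inequality for Volume).** *Draw $\mu$ at random so that $\theta(\mu)=a\xi_j$ with $a>0$. Suppose the mutual information between $U$ and the data is at most $C_2j$. Let $s=\mathrm{rad}$, or let $s=\mathrm{vol}$ and $j=d$. If $P(\theta\in\mathcal C,\ s(\mathcal C)\le\rho)\ge1/8$, then $\rho\ge ca$, where $c>0$ depends only on $C_2$.*

*Proof.* A Euclidean ball of radius $\sqrt j$ in $\mathbb R^j$ has volume at most $(2\pi e)^{j/2}$. When $s(\mathcal C)\le\rho$, the values of $U$ with $a\xi_j\in\mathcal C$ therefore have volume at most $(\sqrt{2\pi e}\,\rho/a)^j$. This bounds the probability $Q$ that the event would have if $U$ were independent of the data. The data processing inequality gives $C_2j\ge\frac18\log(1/Q)-\log2$. Rearranging and taking $j$-th roots proves the claim. □

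The probability condition holds whenever $\mathcal C$ has coverage $1-\alpha$ and median size at most $\rho$ throughout the support of the prior. We bound the mutual information by the average Kullback–Leibler divergence of the law of the data given $U$ from any fixed law.

**Bump functions.** Fix a smooth $\varphi$ with values in $[0,1]$, supported in $(-1,1)^p$, with $\varphi(0)=1$. For a small constant $c_0$ and $0<a\le r_d$, define

$$\psi_a(z,w)=aw\,\varphi\big((z-x)/(a/c_0)^{1/\beta}\big).$$

Then $\psi_ay\in\frac12\mathcal H$ whenever $|y|\le1$, its effect is $ay$, and

$$N\,P(\psi_a(Z)\ne0)\le CNa^{p/\beta},\qquad N\,\mathbb E\psi_a^2\le C\,(a/r_j)^{2+p/\beta}\,j/d. \tag{6}$$

Also fix a closed cube in $[0,1]^p$ that does not contain $x$. For any $k\ge1$, it contains $k$ disjoint cubes with side of order $k^{-1/p}$. Let $\varphi_1,\dots,\varphi_k$ be copies of $w\varphi$ rescaled to these cubes. Then $\mathbb E\varphi_l^2\asymp1/k$ and

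$$c_0k^{-t/2}\sum_l\varphi_ly_l\in\tfrac12\mathcal H\qquad\text{whenever all }|y_l|\le1. \tag{7}$$

These functions vanish at $x$. For large $N$, their supports are disjoint from that of $\psi_a$.

## B Proposition 2

*Proof.* Condition on all $Z_i$, on the training sample and on block $0$. If some weights do not exist, coverage is trivial. Otherwise let $D=|\hat\theta-\theta|_S$. For one pair of blocks, write

$$V_{2l-1}-\hat\theta=a+e,\qquad V_{2l}-\hat\theta=a'+e',$$

where $a,a'$ are fixed and $e,e'$ are independent and symmetric. Since $S\succeq I$, both $a$ and $a'$ lie within $b$ of $\theta-\hat\theta$ in the norm $|\cdot|_S$. The identity $\langle a,a'\rangle_S=|(a+a')/2|_S^2-|(a-a')/2|_S^2$ gives

$$(D-b)_+^2-b^2\le\langle a,a'\rangle_S\le(D+b)^2 .$$

The product in (3) equals

$$\langle a,a'\rangle_S+\langle a,e'\rangle_S+\langle e,a'+e'\rangle_S .$$

The second term is nonnegative with probability at least $1/2$. Given $e'$, so is the third. The $m$ pairs are independent, so $T\ge(D-b)_+^2-b^2$ with probability at least $1-(3/4)^m$. On that event, $D\le\sqrt{T_+}+2b$, which proves coverage.

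For the size, apply Lemma 1 to all $2m$ blocks. With probability at least $0.95$, we have $b\le Cr$ and every noise vector has covariance at most $\omega I$, where $\omega\le Cr^2d/J\le Cr^2\sqrt d$. Then

$$\mathbb E\langle a,e'\rangle_S^2\le\frac{\omega|a|_S^2}{d}\le Cr^2(D+b)^2,\qquad \mathbb E\langle e,e'\rangle_S^2\le\frac{\omega^2}{d}\le Cr^4,$$

and the first bound also holds for $\langle e,a'\rangle_S$. Chebyshev's inequality for these $3m$ terms gives $T\le(D+b+Cr)^2$ with conditional probability at least $0.95$. □

## C Proposition 1

*Proof.* **Upper bound.** Let $g$ attain (1) for $\mu$. Use (3) with $S=I$ and $\hat\theta=n^{-1}\sum_{i\le n}g(Z_i)Y_i$. If the truth is $A\mu\in\mathcal O(\mu)$, then

$$\mathbb E|\hat\theta-A\theta|^2\le|\mathbb E[g\mu]-\theta|^2+(L^2+1)\,\mathbb Eg^2/n\le CR(\mu)^2 .$$

Markov's inequality and Proposition 2 give a median radius of at most $C(R(\mu)+r)$.

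For the lower bounds it suffices to treat volume. Let $\mathcal C$ be honest, with median volume radius at most $\rho$ on $\mathcal O(\mu)$.

**The term $R(\mu)$.** Suppose $R(\mu)>0$. Let $u$ attain the maximum in Lemma 2(a) for $y=\theta$ and $n'=N$, with $\langle\theta,u\rangle>0$. Put $f=\langle\mu,u\rangle$. The random function $(1+N\mathbb Ef^2)^{-1/2}f\,\xi_d$ belongs to $\mathcal O(\mu)$ and has effect $R(\mu)\xi_d$. Its divergence from $P_0$, the law under the zero function, is at most $d/2$. Lemma 3 gives $\rho\ge cR(\mu)$.

**The term $r$.** Let $\bar P$ be the law of the data under the prior $\psi_a\xi_d$, where $a=\delta r$ and $\delta<1$ is a small constant. Given the design, put $Q_0=\sum_i\psi_a(Z_i)^2$. With $U'$ an independent copy of $U$, the conditional chi-square divergence of $\bar P$ from $P_0$ is

$$\mathbb E\exp(Q_0U^\top U')-1\le\exp(dQ_0^2/2)-1 .$$

The conditional total variation distance is therefore at most $\min(1,\sqrt d\,Q_0)$. Averaging over the design,

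$$\mathrm{TV}(\bar P,P_0)\le\min\big\{\sqrt d\,N\mathbb E\psi_a^2,\ N\,P(\psi_a(Z)\ne0)\big\}.$$

If $\sqrt d\ge dN^{-t}$, then $J\le2\sqrt d$, and (6) bounds the first entry by $C\delta^2$. Otherwise $r\le2N^{-\beta/p}$, and (6) bounds the second by $C\delta^{p/\beta}$. Choose $\delta$ so that the distance is at most $1/8$.

Since $0\in\mathcal O(\mu)$, we get $\bar P(\mathrm{vol}(\mathcal C)\le\rho)\ge3/8$. Coverage under the prior is at least $3/4$, so both events occur with probability at least $1/8$. By (6), the mutual information is at most $\frac d2N\mathbb E\psi_a^2\le Cd$. Lemma 3 gives $\rho\ge cr$.

**Formula (2).** An invariant class contains $\mathcal O(\mu)$ for each of its members, so

$$\rho_s(\mathcal G)\ge c\sup_{\mu\in\mathcal G}\,(R(\mu)+r). \tag{8}$$

This gives one inequality in (2). The other follows by taking $\mathcal G=\mathcal O(\mu)$ in the definition of $\Phi_s$. □

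## D Theorem 1

We first bound the size of $\mathcal C(j,\lambda)$ in two settings: Assumption 3 with any $d$, and Assumption 4 with $d\ge c_*d_1$. Below, a bound holds *typically* if it holds with probability at least $0.99$ for a suitable constant. All such bounds and Proposition 2 hold together with probability above $1/2$.

*Proof.* **Step 1: the projection.** If $k<n$, the choice of $k$ makes both $\sqrt{k/d}$ and $Nk^{-t}$ at most $C\Lambda$. If $k\ge n$, then $P=I$ and $\sqrt{n/d}\le C\Lambda$. With (4), in both cases

$$\sqrt{q/d}+\|(I-P)\mathbf M\|_F^2/d\le C\Lambda. \tag{9}$$

**Step 2: the noise.** Condition on the design. Let $P'$ project onto the column space of $P\mathbf M$, which has dimension at most $d$. We claim that typically

$$\|P'\mathbf E\|_{\rm op}^2\le Cd,\qquad \|\mathbf E^\top P\mathbf E-qI\|_{\rm op}\le C(d+\sqrt{qd}).$$

Under Assumption 3, both bounds follow from Davidson and Szarek (2001, Theorem II.13): for a $q'\times d$ standard Gaussian matrix $\Gamma$, with probability at least $1-2e^{-y^2/2}$, the norm $\|\Gamma u\|$ lies within $\sqrt d+y$ of $\sqrt{q'}$ for every Euclidean unit vector $u$.

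Under Assumption 4 with $d\ge c_*d_1$, the quantity $\Lambda$ is bounded, so $q\le Cd$ by (9). For unit vectors $a$ and $u$, the variable $a^\top\mathbf Eu$ is sub-Gaussian with parameter $\sigma$. A union bound over $1/4$-nets of sizes $9^q$ and $9^d$ shows that typically $\|P\mathbf E\|_{\rm op}^2\le C(q+d)\le Cd$. This implies both claims.

**Step 3: comparison of matrices.** Let $G=\mathbf M^\top\mathbf M/d$. For every $u$,

$$d\,u^\top\hat Gu=\|P\mathbf Mu\|^2+2(P\mathbf Mu)^\top P'\mathbf Eu+u^\top(\mathbf E^\top P\mathbf E-qI)u .$$

The middle term is at most $\frac12\|P\mathbf Mu\|^2+2\|P'\mathbf Eu\|^2$ in absolute value. By (9), $0\preceq G-\mathbf M^\top P\mathbf M/d\preceq C\Lambda I$. Hence

$$\tfrac12G-C(1+\Lambda)I\ \preceq\ \hat G\ \preceq\ \tfrac32G+C(1+\Lambda)I .$$

Write $\mathrm{eig}_i$ for the $i$-th largest eigenvalue. By (4) and the Eckart–Young theorem, $\sum_{i>k'}\mathrm{eig}_i(G)\le CN(k')^{-t}$ for every $k'\ge1$. Also $\mathrm{eig}_1(G)\le NL^2$. Taking $k'=\lfloor i/2\rfloor$ for $i\ge2$ gives $\mathrm{eig}_i(G)\le CNi^{-1-t}$. Therefore

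$$\mathrm{eig}_i(\hat G)\le C(1+\Lambda+Ni^{-1-t}),\qquad i=1,\dots,d. \tag{10}$$

**Step 4: the radius.** Since $\lambda\ge1+\Lambda$ and $\hat G\preceq\hat G_+$, Step 3 gives $I+G\preceq C\lambda(I+\hat G_+/\lambda)$. Inverting, and using Lemma 2(c) with $n\asymp N$, typically

$$|\theta|^2_{I+\hat G_+/\lambda}\le C\lambda\,|\theta|^2_{I+G}\le C\lambda R(\mu)^2 .$$

The projection $\Pi_j$ commutes with $\hat G_+$, so (5) yields

$$|\theta-\hat\theta|_S^2\le|\Pi_j(\theta-V_0)|^2+1\{j<d\}\,|\theta|^2_{I+\hat G_+/\lambda}.$$

Block $0$ is independent of $\Pi_j$. On the event of Lemma 1, the conditional mean of the first term is at most $b(V_0)^2+\sigma^2\|v\|^2j/d\le Cr_j^2$. By Markov's inequality and Proposition 2, with probability above $1/2$ we have both (10) and

$$\hat\rho\le C\big(r_j+1\{j<d\}\sqrt\lambda\,R(\mu)\big). \tag{11}$$

**Step 5: volume and radius.** The ellipsoid has $\mathrm{vol}=\hat\rho\det(S)^{1/(2d)}$ and $\mathrm{rad}=\hat\rho\,\|S\|_{\rm op}^{1/2}$.

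If $\lambda\ge1+\Lambda+Nd^{-1-t}$, then (10) gives $1+\mathrm{eig}_i(\hat G_+)/\lambda\le C(d/i)^{1+t}$. Since $d^d/d!\le e^d$, it follows that $\det(S)^{1/d}\le C$. Thus

$$\mathrm{vol}_\mu(\hat{\mathcal C})\le C\big(r+(1+\Lambda+Nd^{-1-t})^{1/2}R(\mu)\big). \tag{12}$$

For any $j$ and $\lambda\ge1+\Lambda$, (10) also gives

$$\|S\|_{\rm op}\le C(1+Nj^{-1-t}/\lambda). \tag{13}$$

When $d\ge c_*d_1$, the coefficient of $R(\mu)$ in (12) is bounded. When $d\ge c_*d_2$, the quantity $NJ^{-1-t}$ is bounded as well, so (11) and (13) bound the radius. Honesty follows from Proposition 2, and the statement about classes follows from (8). □

## E Theorem 2

Put $\Delta_0=(d/J)^{t/(1+t)}=(r_d/r)^2$. Let $j_*>0$ solve

$$(j_*/J)^{t/(1+t)}=Nj_*^{-1-t}.$$

The common value is $\Delta=(N/J^{1+t})^{t/(t^2+3t+1)}$. We use formula (2) throughout.

*Proof.* **Upper bounds.** For $j=d$ we have $S=I$, and (11) gives radius at most $Cr_d$. Both squared prices are therefore at most $C\Delta_0$. The other bound for volume is (12).

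For the radius, if $j_*>d$ then $\Delta\ge\Delta_0$, and nothing more is needed. Otherwise take $j=\max(J,\lceil j_*\rceil)$ and $\lambda=1+\Lambda+Nj^{-1-t}$. By (11) and (13), the median radius is at most $C(r_j+\sqrt\lambda R(\mu))$. Here $(r_j/r)^2\le C(1+\Delta)$ and $\lambda\le1+\Lambda+\Delta$, as required.

**Lower bounds.** Fix an honest region. In each of two constructions, we give a prior supported on functions in $\mathcal H$ with $R(\mu)\le Cr$. We then show that the supremum of the median size over that support is at least $cHr$. By (2), the price is at least $cH$.

*A hidden direction.* Suppose $\Lambda\ge1$, and put

$$H^2=\min(\Delta_0,\Lambda),\qquad a=Hr\le r_d,\qquad k=\lceil\Lambda^2d\rceil,\qquad \tau=c_02^{-t/2}\sqrt{\Lambda/N}.$$

The definition of $\Lambda$ gives $k\le N$ and $\Lambda k^t\le2^tN$. Hence $\tau\le c_0k^{-t/2}$. With independent random signs $\zeta_l$, let

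$$F=\sum_{l\le k}\zeta_l\varphi_l,\qquad \mu=(\psi_a+\tau F)\,\xi_d .$$

By (7), $\mu\in\mathcal H$, and its effect is $a\xi_d$. Also $\mathbb EF^2\asymp1$. The kernel $g=aF/(\tau\mathbb EF^2)$ satisfies $\mathbb E[g\mu]=\theta$, so

$$R(\mu)^2\le\frac{a^2}{N\tau^2\,\mathbb EF^2}\le\frac{Ca^2}{\Lambda}\le Cr^2 .$$

To bound the information, condition on $U$ and the design, and average over the signs. Observations in the supports of different bumps remain independent, so their divergences from $P_0$ add. The bump at $x$ contributes on average at most $\frac d2N\mathbb E\psi_a^2\le Cd$.

The equal mixture of $\mathcal N(y,I)$ and $\mathcal N(-y,I)$ has chi-square divergence $\cosh(\|y\|^2)-1$ from $\mathcal N(0,I)$. Its Kullback–Leibler divergence is thus at most $\log\cosh(\|y\|^2)\le\|y\|^4/2$. For the $l$-th bump, $\|y\|^2\le\tau^2dQ_l$, where $Q_l=\sum_i\varphi_l(Z_i)^2$. Since $k\le N$, we have $\mathbb EQ_l^2\le C(N/k)^2$. These bumps together contribute at most

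$$Ck\tau^4d^2(N/k)^2\le C\Lambda^2d^2/k\le Cd .$$

Lemma 3 gives a median volume radius of at least $ca$ somewhere on the support. Hence both squared prices are at least $c\min(\Delta_0,\Lambda)$. For $\Lambda<1$ this bound is trivial.

*Many visible directions.* Fix an integer $j\in[J,d]$, and put

$$H^2=\min\big\{(j/J)^{t/(1+t)},\ Nj^{-1-t}\big\},\qquad a=Hr\le r_j .$$

Use $k=j$ bumps. With $\mathbf e_l$ the coordinate vectors, let

$$\mu_0=c_0j^{-t/2}\sum_{l\le j}\varphi_l\sqrt d\,\mathbf e_l,\qquad \mu=\mu_0+\psi_a\xi_j .$$

Then $\mu\in\mathcal H$, and its effect is $a\xi_j$. The kernel

$$g=\frac{a\,j^{(t-1)/2}}{c_0}\sum_{l\le j}\frac{U_l\varphi_l}{\mathbb E\varphi_l^2}$$

satisfies $\mathbb E[g\mu]=a\xi_j$ and $\mathbb Eg^2\le Ca^2j^{1+t}$. Hence $R(\mu)^2\le Ca^2j^{1+t}/N\le Cr^2$.

By (6), the divergence from $P_{\mu_0}$ is at most $\frac d2N\mathbb E\psi_a^2\le Cj$. Lemma 3 gives $\Phi_{\rm rad}\ge cH$. When $j=d$, it also gives $\Phi_{\rm vol}\ge cH$.

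The choice $j=d$ shows that $\Phi_{\rm vol}^2\ge c\min(\Delta_0,Nd^{-1-t})$. If $j_*\ge J$, the choice $j=\min(d,\lceil j_*\rceil)$ shows that $\Phi_{\rm rad}^2\ge c\min(\Delta_0,\Delta)$. If $j_*<J$, then $\Delta<1$ and this bound is trivial.

Combining the two constructions with $\Phi_s\ge1$ proves the theorem. □

## F Theorem 3

All $o(1)$ and $o_P(1)$ terms below are uniform over $\mathcal H$. Define

$$\omega_{n'}=\sup_f\frac{\|f\|_\infty^2}{1+n'\,\mathbb Ef^2},$$

where $f$ ranges over scalar functions satisfying Assumption 2. These include $\langle\mu,u\rangle$ for every $|u|=1$. The functions are bounded and equicontinuous, so $\|f\|_\infty\ge\delta$ implies $\mathbb Ef^2\ge c(\delta)>0$. Hence $\omega_{n'}\to0$. Lemma 2(a) and a direct variance bound give

$$\sup_z|\mu(z)|^2_{I+n'K}\le\omega_{n'},\qquad \operatorname{Var}\Big(\sum_{i\le n'}f(Z_i)^2\Big)\le\omega_{n'}(1+n'\,\mathbb Ef^2)^2. \tag{14}$$

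*Proof.* **Construction.** It suffices to obtain the factor $1+C\eta$ for $\eta<1/4$, with $C$ independent of $\eta$. Train on $n=\lceil(1-\eta)N\rceil$ observations and form the blocks from the rest. Lemma 1 and Proposition 2 then hold with constants depending on $\eta$.

Take $P=P_k$ with $k=\lceil(N/\eta^2)^{1/t}\rceil$. Its rank satisfies $q\le C_\eta d_1=o(d)$, and (4) gives $\|(I-P)\mathbf M\|_F^2\le C\eta^2d$. Let

$$S_0=I+\mathbf Y^\top P\mathbf Y/(\eta d),$$

and let $\Pi$ project onto its $J$ leading eigenvectors. Use (3) with $\hat\theta=\Pi V_0$ and $S=\Pi+(I-\Pi)S_0$, where $V_0$ has bandwidth $h_J$. This region is honest. As in Step 4 of Appendix D, with probability at least $0.8$,

$$\hat\rho\le|\theta|_{S_0}+C_\eta r. \tag{15}$$

**The determinant.** With probability tending to one, $\|P\mathbf E\|_{\rm op}^2\le Cd$. Then $\mathrm{eig}_i(\mathbf Y^\top P\mathbf Y/d)\le C(1+Ni^{-1-t})$, and at most $q$ eigenvalues are nonzero. Therefore

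$$\log\det S\le q\log(C/\eta)+\int_0^\infty\log(1+Ny^{-1-t})\,dy\le C_\eta\big(d_1+N^{1/(1+t)}\big)=o(d).$$

By (15), it remains to show that $|\theta|_{S_0}^2\le(1+C\eta+o_P(1))R(\mu)^2$. We may assume $\theta\ne0$.

**The design.** Split $\mathbf M$ into $\mathbf M_1$, with $n_1=\lceil\eta N\rceil$ rows, and $\mathbf M_2$, with the remaining $n_2$ rows. Put $S_1=I+\mathbf M_1^\top\mathbf M_1/d$. Let

$$u=(I+NK)^{-1}\theta,\qquad f=\langle\mu,u\rangle/|u|,\qquad g=N|u|f .$$

Then $\theta=u+\mathbb E[g\mu]$ and $R(\mu)^2=|u|^2(1+N\mathbb Ef^2)$.

Give the rows of $\mathbf M_2$ the weights $w_i=g(Z_i)/n_2$, and let $e=\mathbb E[g\mu]-\mathbf M_2^\top w$. With $G=\mathbf M^\top\mathbf M/d$, Lemma 2(b) gives

$$|\theta|^2_{I+G}\le(|u|+|e|_{S_1})^2+\|w\|^2 .$$

The two parts of the sample are independent. By Lemma 2(c) and (14),

$$\mathbb E|e|^2_{S_1}\le(1+L^2)\,\omega_{n_1}\,\mathbb Eg^2/n_2=o(R(\mu)^2).$$

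By the variance bound in (14),

$$\|w\|^2\le(N/n_2)^2\,|u|^2N\mathbb Ef^2+o_P(R(\mu)^2).$$

Since $N/n_2\le1+C\eta$, we obtain $|\theta|^2_{I+G}\le(1+C\eta+o_P(1))R(\mu)^2$.

**The errors.** Let $\tilde w$ attain $|\theta|^2_{I+G}=|\theta-\mathbf M^\top\tilde w|^2+\|\tilde w\|^2$. It does not depend on the errors. Given the design, $\mathbf E^\top P\tilde w\sim\mathcal N(0,\|P\tilde w\|^2I_d)$, and $|\mathbf M^\top(I-P)\tilde w|\le C\eta\|\tilde w\|$. Because $d\to\infty$, Lemma 2(b) and Chebyshev's inequality give

$$|\theta|_{S_0}^2\le|\theta-\mathbf Y^\top P\tilde w|^2+\eta\|\tilde w\|^2\le(1+C\eta+o_P(1))\,|\theta|^2_{I+G}.$$

This proves the upper bound.

**Lower bound.** Fix $\mu\in\mathcal G$ with $R(\mu)>0$, and fix $\delta\in(0,1)$. Let $u$ now be the unit vector attaining the maximum in Lemma 2(a) for $y=\theta(\mu)$ and $n'=N$. Put $f=\langle\mu,u\rangle$. Draw $\xi\sim\mathcal N(0,(1-\delta)I_d)$, and let the regression function be $f\xi$. It lies in $\mathcal G$ whenever $|\xi|\le1$, an event whose probability tends to one.

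The posterior law of its effect $\langle\theta(\mu),u\rangle\xi$ is Gaussian with covariance $vI_d$, where

$$v=\frac{\langle\theta(\mu),u\rangle^2}{(1-\delta)^{-1}+\sum_{i\le N}f(Z_i)^2}.$$

By (14), $\sqrt v\ge(1-\delta)R(\mu)$ with probability tending to one. Among sets of a given volume, the ball around the posterior mean has the largest posterior probability. On this event, any set with volume radius at most $(1-\delta)^2R(\mu)$ thus has posterior probability at most $P(\chi^2_d\le(1-\delta)^2d)$, which tends to zero.

A region with coverage $1-\alpha$ and median volume radius at most $(1-\delta)^2R(\mu)$ throughout $\mathcal G$ would both cover and have at most that size with probability at least $1/4-o(1)$. This is impossible for large $N$. Taking the supremum over $\mu\in\mathcal G$ and letting $\delta\downarrow0$ completes the proof. □
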